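# One Channel Short: When the Nearest Orthogonal Convolution Can Be Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal matrix nearest to a given matrix is its polar factor. Computing it is a basic step in Lipschitz-constrained training and in the Muon optimizer. For a convolution layer, the corresponding task is to find the nearest orthogonal filter of the same size. Existing methods either enlarge the filter or give no guarantee of optimality, and the complexity of the task has remained open. We determine it for every filter size $h\times w$ larger than $1\times1$. The answer depends on whether the reshaped filter, a $c_{out}\times hw\,c_{in}$ matrix, has at least as many rows as columns. If it does, one semidefinite program and one polar decomposition solve the problem. If it is a single row short, the problem is NP-hard. At every fixed channel ratio $1\le c_{out}/c_{in}<hw$, which includes square layers, it is NP-hard to approximate within some constant factor, even when the output need only be approximately orthogonal. For $c_{in}\ge2$, spurious local minima are absent for all targets exactly when $c_{out}>hw\,c_{in}$.

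## 1 Introduction

An orthogonal layer preserves the norm of the signals passing through it. Such layers are used to train very deep networks (Xiao et al., 2018) and to certify robustness (Li et al., 2019). The Muon optimizer (Jordan et al., 2024) orthogonalizes updates instead of weights. For a fully connected layer, both uses rest on one fact: if $G=U\Sigma V^T$ is a singular value decomposition, then $UV^T$ is a nearest matrix with orthonormal columns.

For a convolution layer, the polar factor of the Jacobian is again a convolution, but its filter generally covers the whole image. Hertrich et al. (2021) solve the projection problem for filters of full length, and for short filters with a single channel. For short multi-channel filters they point to the projection as the difficulty, and turn to a penalty. Li et al. (2019) raise the same question of orthogonalizing while keeping the filter size, and avoid it with a parameterization. In signal processing the task is known as FIR paraunitary approximation. There it has been approached by greedy descent (Tkacenko & Vaidyanathan, 2006) and by iterated truncation (Weiss et al., 2025).

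Recently, Boissin et al. (2026) named the solution the *convolutional polar factor* and proposed it as the counterpart of the Muon update. They approximate it by a Newton–Schulz iteration that crops the filter after each step. Their reference values come from annealed nonconvex optimization, without a certificate of optimality. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for multi-channel filters larger than $1\times1$.

Our starting point is the idea behind the spectral norm bounds of Singla & Feizi (2021). They factor each Fourier block of the Jacobian into a reshaping of the filter and fixed matrices of Fourier phases. One such factorization is $L(z)=T\,F(z)$, where $T$ is the $c_{out}\times hw\,c_{in}$ reshaping and $F(z)$ does not depend on the weights. Taking norms gives their bound $\sqrt{hw}\,\|T\|_2$. We take Gram matrices instead. Orthogonality then becomes a linear condition on $T^TT$, and the number of output channels enters only through
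$$\operatorname{rank}(T^TT)\le c_{out}.$$
This constraint is vacuous when $c_{out}\ge hw\,c_{in}$. We show that the problem becomes hard as soon as the constraint is active. Table 1 summarizes the results.

| Output channels | Nearest orthogonal filter | Spurious local minima |
|---|---|---|
| $c_{out}>hw\,c_{in}$ | polynomial time | never |
| $c_{out}=hw\,c_{in}$ | polynomial time | for an open set of targets |
| $c_{out}=hw\,c_{in}-1$ | NP-hard | for an open set of targets |
| $c_{out}=\lfloor\rho\,c_{in}\rfloor$, $1\le\rho<hw$ | NP-hard to approximate within some constant factor | for an open set of targets |

*Table 1: Results for every fixed filter size with $hw\ge2$, and $c_{in}\ge2$.*

The positive results apply standard tools: Gram matrices of trigonometric polynomials (Dumitrescu, 2007) and factorized semidefinite programs (Burer & Monteiro, 2005). The main contribution is that they cannot be extended by even one channel.

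The closest hardness results we know concern quadratic objectives over matrices with orthonormal columns (Tang et al., 2026), including the unbalanced Procrustes problem (Shu, 2026). In those problems, the instance supplies a quadratic form. Here the objective is linear and the feasible set is fixed by the shape of the layer, so the reduction must produce its quadratic form from the curvature of that set. Cauchy-type matrices occur in one of our reductions, as they do in Shu's. The other reduction borrows the construction of quantum expanders from group actions (Harrow, 2008).

## 2 Notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $[X,Y]=XY-YX$. A projector is a real symmetric idempotent matrix.

Let $\mathcal B=\{0,\dots,h-1\}\times\{0,\dots,w-1\}$ be the set of taps, and let $\tau=(h-1,w-1)$ be the last tap. A filter $L$ consists of matrices $L_t\in\mathbb R^{c_{out}\times c_{in}}$ for $t\in\mathcal B$. **We identify $L$ with its reshaping** $[L_t]_{t\in\mathcal B}$, which is the matrix $T$ above. The unit vector $e_{i,t}$ selects the column of input channel $i$ and tap $t$.

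For $z=(z_1,z_2)$ with $|z_1|=|z_2|=1$, put $z^t=z_1^{t_1}z_2^{t_2}$, and let $F(z)$ stack the blocks $z^tI_{c_{in}}$. The symbol of $L$ is
$$L(z)=\sum_{t\in\mathcal B}L_tz^t=L\,F(z).\tag{1}$$

We consider stride one and assume $c_{out}\ge c_{in}$. The other case follows by transposing every tap. A filter is *orthogonal* if $L(z)^*L(z)=I$ for all $z$. For circular convolution on $N\times N$ inputs with $N\ge2\max(h,w)-1$, this says that the Jacobian has orthonormal columns (Sedghi et al., 2019). A filter is *$\eta$-orthogonal* if $\|L(z)^*L(z)-I\|_2\le\eta$ for all $z$.

Given a target filter $G$, define
$$\operatorname{dist}(G)=\min_{L\text{ orthogonal}}\|L-G\|^2,\qquad \operatorname{val}(G)=\max_{L\text{ orthogonal}}\langle G,L\rangle .$$
Orthogonal filters have $\|L\|^2=c_{in}$, so $\operatorname{dist}(G)=c_{in}+\|G\|^2-2\operatorname{val}(G)$. The two problems have the same solutions, which are the convolutional polar factors of $G$. Inputs are rational and written in binary.

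## 3 Main Results

By (1), a filter $L$ is orthogonal exactly when $L^TL$ belongs to the convex set
$$\mathcal Q=\{Q\succeq0:\ F(z)^*QF(z)=I\text{ for all }z\}.$$
The condition on $Q$ amounts to finitely many linear equations, one for each Fourier coefficient.

**Theorem 1.** *Let $c_{out}\ge hw\,c_{in}$. Then*
$$\operatorname{val}(G)=\max\left\{\langle G,X\rangle:\ \begin{bmatrix}I&X\\X^T&Q\end{bmatrix}\succeq0,\ Q\in\mathcal Q\right\}.\tag{2}$$
*If $Q$ is optimal and $W$ is a polar factor of $GQ^{1/2}$ with orthonormal columns, then $WQ^{1/2}$ is a nearest orthogonal filter. The problem can be solved to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

The proof is in Appendix B.

### 3.1 Tightness of the threshold

Removing one output channel is enough to change the complexity.

**Theorem 2.** *Fix $h,w$ with $hw\ge2$. Deciding whether $\operatorname{val}(G)\ge t$, given $G$ and $t$, is NP-hard for filters with $c_{out}=hw\,c_{in}-1$.*

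The proof, in Appendix C, uses two input channels to claim an output direction that the other channels also need. The other channels must give up one direction, and choosing the cheapest one encodes Partition. This reduction needs exponentially small errors. When a constant fraction of the $hw\,c_{in}$ output channels is missing, even a constant error is out of reach.

**Theorem 3.** *Fix $h,w$ with $hw\ge2$ and a rational $\rho$ with $1\le\rho<hw$. There is a constant $\eta>0$ for which the following is NP-hard. Given a number $t$ and a filter $G$ with $c_{out}=\lfloor\rho\,c_{in}\rfloor$ and $\|G\|^2=O(c_{in})$, distinguish between:*

- *some orthogonal filter satisfies $\|L-G\|^2\le t$;*
- *every $\eta$-orthogonal filter satisfies $\|L-G\|^2\ge t+\eta\,c_{in}$.*

On these instances, $\operatorname{dist}(G)$ and $\operatorname{val}(G)$ are both $O(c_{in})$. Hence neither has a polynomial-time approximation scheme unless P = NP. The theorem covers square $3\times3$ layers, and even square $1\times2$ layers.

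The proof, in Appendix D, starts from a target with many nearest filters. Each of them splits the channels between the first and last taps. A small perturbation of the target then charges for the edges of a graph that this split leaves uncut.

### 3.2 Local minima

A local minimizer is *spurious* if it is not global. We also consider the penalty $L_{orth}(L)$, the average of $\|L(z)^*L(z)-I\|^2$ over $z$ (Wang et al., 2020; Achour et al., 2022).

**Theorem 4.** *Let $hw\ge2$.*

*(a) If $c_{out}>hw\,c_{in}$, then for every $G$, the function $\|L-G\|^2$ has no spurious local minimizer on the orthogonal filters. For every $\lambda\ge0$, the function $\|L-G\|^2+\lambda L_{orth}(L)$ has none on the space of all filters.*

*(b) If $2\le c_{in}\le c_{out}\le hw\,c_{in}$, then for a nonempty open set of targets $G$, the function $\|L-G\|^2$ has a spurious local minimizer on the orthogonal filters.*

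The proof is in Appendix E.

## 4 Consequences

### 4.1 Comparison with existing methods

**Reshaping.** Standard Muon replaces $G$ by the polar factor $W$ of its reshaping. When $c_{out}\ge hw\,c_{in}$, the filter $W/\sqrt{hw}$ is orthogonal. It is the filter obtained in Theorem 1 by freezing $Q$ at $I/(hw)$, and its value is $\|G\|_*/\sqrt{hw}$. Every orthogonal filter has $\|L\|_2\le1$, because $LL^T$ is the average of $L(z)L(z)^*$. So reshaping attains at least $\operatorname{val}(G)/\sqrt{hw}$ in this regime, and optimizing over $Q$ recovers the rest.

**Iterative methods.** Cropped Newton–Schulz iterations (Boissin et al., 2026) and clipping with truncation (Sedghi et al., 2019) return approximately orthogonal filters at best. Theorem 3 covers such outputs. Unless P = NP, no polynomial-time method always returns an $\eta$-orthogonal filter with $\|L-G\|^2<\operatorname{dist}(G)+\eta\,c_{in}$ in the hard regime. This is a worst-case statement, and it is consistent with good performance on typical gradients.

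### 4.2 What remains possible

A constant factor is always achievable. Take the tap of $G$ with the largest nuclear norm, replace it by its polar factor, and set the other taps to zero. The result is orthogonal. Its value is at least $\operatorname{val}(G)/(hw)$, since $\operatorname{val}(G)\le\sum_t\|G_t\|_*$.

One can also change the problem. Maximizing $\langle G,L\rangle$ over all filters with Jacobian norm at most one is convex, and our hardness results do not apply to it. Nor do they apply to the sampled version of that norm used by Qing & Li (2026).

## 5 Conclusion

The nearest orthogonal convolution can be computed in polynomial time when the reshaped filter is square or tall. It is NP-hard to compute when the reshaped filter is one row short, and NP-hard to approximate at every smaller fixed channel ratio. The same reshaping determines when spurious local minima disappear. Our inapproximability constant is small, and we do not determine the best achievable factor. Strided layers and random targets are left open.

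# Appendix

## A Preliminaries

Let $hw\ge2$. The Fourier coefficients of $L(z)^*L(z)$ at $0$ and $\tau$ show that an orthogonal filter satisfies
$$\sum_tL_t^TL_t=I,\qquad L_0^TL_\tau=0.\tag{3}$$
For an $\eta$-orthogonal filter, both equations hold up to an error of spectral norm at most $\eta$.

**Patch filters.** Choose a set of pairs $(i,t)$ in which each input channel $i$ appears $n_i\ge1$ times. The *patch filter* $V$ has one row $e_{i,t}^T/\sqrt{n_i}$ for each chosen pair. It is orthogonal, and
$$VV^T\succeq I/(hw).\tag{4}$$
Patch filters exist for every shape with $c_{in}\le c_{out}\le hw\,c_{in}$.

**Corner vectors.** For $c_{in}\ge2$, define
$$b=\frac{e_{1,0}+e_{2,\tau}}{\sqrt2},\qquad b'=\frac{e_{1,0}-e_{2,\tau}}{\sqrt2},\qquad \Psi=I-bb^T+b'b'^T.$$
Then $\Psi\succeq I-bb^T$, and the kernel of $\Psi$ is spanned by $b$.

**Lemma 1.** *(i) Every orthogonal filter satisfies $\|L\Psi^{1/2}\|^2=c_{in}$.*

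*(ii) The linear map that sends a real vector $a$ to the function $F(z)^*(ab^T+ba^T)F(z)$ is injective.*

*Proof.* By (3), $\|Lb\|^2-\|Lb'\|^2=2(L_0^TL_\tau)_{12}=0$. This gives (i).

For (ii), write $a^TF(z)=(a_1(z),\dots,a_{c_{in}}(z))$, and note that $b^TF(z)=(1,z^\tau,0,\dots,0)/\sqrt2$. Suppose the function vanishes. Its $(1,1)$ entry gives $a_1+\overline{a_1}=0$. The coefficients of $a_1$ are real and its exponents lie in $\mathcal B$, so $a_1=0$. The $(1,j)$ entry then gives $a_j=0$. ∎

## B Proof of Theorem 1

An orthogonal filter $L$ gives the feasible pair $(X,Q)=(L,L^TL)$. So the right side of (2) is at least $\operatorname{val}(G)$.

Conversely, let $(X,Q)$ be feasible. Then $X^TX\preceq Q$, so $X=ZQ^{1/2}$ with $\|Z\|_2\le1$. Hence $\langle G,X\rangle\le\|GQ^{1/2}\|_*$. Since $c_{out}\ge hw\,c_{in}$, the matrix $GQ^{1/2}$ has a polar factor $W$ with $W^TW=I$. The filter $L=WQ^{1/2}$ has $L^TL=Q$, so it is orthogonal. Its value is $\|GQ^{1/2}\|_*$. This proves (2) and the formula for the optimizer.

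The feasible set is bounded, because $\operatorname{tr}Q=c_{in}$. At the feasible point $(0,I/(hw))$, the block matrix in (2) has smallest eigenvalue $1/(hw)$. The ellipsoid method therefore solves (2) in the stated time (Grötschel et al., 1988). ∎

## C Proof of Theorem 2

We reduce from Partition (Karp, 1972). Given positive integers $p_1,\dots,p_n$ with $n\ge2$, it asks whether $\langle p,x\rangle=0$ for some $x\in\{\pm1\}^n$.

### C.1 A quartic minimization problem

For positive numbers $s_1,\dots,s_c$ and a subspace $\mathcal U\subseteq\mathbb R^c$, define
$$q(u)=\frac12\sum_{i,j}\frac{u_i^2u_j^2}{s_i+s_j},\qquad q^*=\min_{u\in\mathcal U,\ \|u\|=1}q(u).$$

**Lemma 2.** *From a Partition instance, one can compute in polynomial time integers $s_i\ge1$, a rational basis of a subspace $\mathcal U$, and rationals $\theta,\gamma>0$, with the following property. If the answer is yes, then $q^*\le\theta$. Otherwise $q^*\ge\theta+\gamma$.*

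*Proof.* Let $\xi\perp p$ be a unit vector, and let $x\in\{\pm1\}^n$ be its sign vector. Then
$$\sum_i\xi_i^4-\frac1n=\sum_i\Big(\xi_i^2-\frac1n\Big)^2\ge\frac1n\Big\|\xi-\frac{x}{\sqrt n}\Big\|^2\ge\frac{\langle p,x\rangle^2}{n^2\|p\|^2}.$$
So the minimum of $\sum_i\xi_i^4$ is $1/n$ on a yes instance. On a no instance it is at least $1/n+1/(n^2\|p\|^2)$.

Let $K\ge2$ be an integer, and put $\sigma=K^{-n-1}$ and $c=2n$. For $i\le n$, set $s_i=K^{4i}$ and $s_{n+i}=K\sigma^{-4}$. Let $\mathcal U$ consist of the vectors
$$u=(\sigma K\xi_1,\dots,\sigma K^n\xi_n,\ \xi_1,\dots,\xi_n),\qquad \xi\perp p.$$
For unit $\xi$, we have $1\le\|u\|^2\le1+K^{-2}$. The terms of $q(u)$ fall into three groups:

- those with $i=j\le n$ sum to $\frac14\sigma^4\sum_i\xi_i^4$;
- the others with $i,j\le n$ sum to at most $\sigma^4K^{-2}$;
- the rest sum to at most $2\sigma^4/K$.

Therefore $q(u/\|u\|)=\sigma^4\big(\frac14\sum_i\xi_i^4+O(1/K)\big)$, with an absolute constant. Take $K$ to be a sufficiently large constant multiple of $n^2\|p\|^2$. ∎

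### C.2 The target filter

In the rest of this appendix, $\delta>0$ is a small parameter. The notation $O(\cdot)$ hides factors that are independent of $\delta$ and at most $2^{\operatorname{poly}(\ell)}$, where $\ell$ is the length of the Partition instance.

Set $c_{in}=c+2$. Write a filter as $L=[g\ \ f]$, where $g$ contains input channels 1 and 2. Divide the $c_{out}=hw\,c_{in}-1$ rows into $2hw-1$ *auxiliary* rows and $hw\,c$ *main* rows.

**Target for $g$.** Let $\alpha^2=1-(hw-1)\delta^6$. Define $V$ to be zero on the main rows. Its auxiliary rows are $\alpha b'^T$ and the $2hw-2$ rows $\delta^3e_{i,t}^T$ with $i\le2$ and $(i,t)\notin\{(1,0),(2,\tau)\}$. Then $Vb=0$. The matrix $V^TV+\alpha^2bb^T$ is diagonal and belongs to $\mathcal Q$ for two input channels. Thus $V$ becomes orthogonal once it receives one more row, $\alpha b^T$.

**Target for $f$.** Divide the main rows into $hw$ blocks of size $c$, indexed by the taps. Let $\Pi$ be the projector onto $\mathcal U$, and let $D=\operatorname{diag}(\sqrt{s_i})$. Define $Y$ to be zero on the auxiliary rows and block diagonal on the main rows, with blocks
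$$Y^{(0)}=\sqrt\delta\,(2I-\Pi)^{1/2},\qquad Y^{(\tau)}=D,\qquad Y^{(t)}=\sqrt{2\delta}\,I\quad(t\ne0,\tau).$$
On the main rows, the smallest eigenvalue of $YY^T$ is $\delta$. Its eigenspace is the copy of $\mathcal U$ in block $0$. All other eigenvalues are at least $2\delta$.

Put $\Gamma=\sum_t(Y^{(t)})^2$, so that $Y(z)^*Y(z)=\Gamma$. Let $\tilde f$ be the filter with taps $f_t\Gamma^{1/2}$, and define
$$\Phi(L)=\delta^{-12}\|(g-V)\Psi^{1/2}\|^2+\|\tilde f-Y\|^2.$$
For orthogonal $L$, we have $\|\tilde f\|^2=\operatorname{tr}\Gamma$. Together with Lemma 1(i), this gives
$$\Phi(L)=4\delta^{-12}+2\operatorname{tr}\Gamma-2\langle G,L\rangle,\tag{5}$$
where the two parts of $G$ are $\delta^{-12}V\Psi$ and the filter with taps $Y_t\Gamma^{1/2}$. We will prove that
$$\min_{L\text{ orthogonal}}\Phi(L)=\delta+\delta^2q^*+O(\delta^{5/2}).\tag{6}$$

### C.3 Upper bound

Let $u\in\mathcal U$ attain $q^*$, and let $v\in\mathbb R^{c_{out}}$ be its copy in row block $0$. Take $g=V+\alpha vb^T$. This filter is orthogonal and contributes zero to $\Phi$.

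Obtain $\tilde f$ from $Y$ by changing two blocks. Replace $Y^{(0)}$ by $Y^{(0)}-\sqrt\delta\,uu^T$. Replace $D$ by a matrix $D'$ with $D'^TD'=D^2+\delta uu^T$. Then $\tilde f(z)^*\tilde f(z)=\Gamma$. Also $v^T\tilde f=0$ and the auxiliary rows of $\tilde f$ vanish, so $g(z)^*\tilde f(z)=0$. Hence $L$ is orthogonal.

To choose $D'$, put $\Delta_{ij}=\delta\sqrt{s_i}\,u_iu_j/(s_i+s_j)$. Then
$$D\Delta+\Delta^TD=\delta uu^T,\qquad\|\Delta\|^2=\delta^2q(u).$$
The matrices $M_1=(D+\Delta)^T(D+\Delta)$ and $M_2=D^2+\delta uu^T$ differ by $O(\delta^2)$, and both are at least $I/2$ for small $\delta$. Thus
$$D'=(D+\Delta)M_1^{-1/2}M_2^{1/2}=D+\Delta+O(\delta^2)$$
has the required Gram matrix. This gives $\Phi(L)=\delta+\delta^2q^*+O(\delta^3)$.

### C.4 Lower bound

Let $L$ be optimal, so that $\Phi(L)\le\delta+O(\delta^2)\le1$.

**The first two channels occupy a main direction.** The first term of $\Phi$ gives $g=V+v'b^T+O(\delta^6)$, where $v'=gb$. Therefore
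$$g^Tg-(V^TV+\alpha^2bb^T)=ab^T+ba^T+O(\delta^6),\qquad a=V^Tv'+\tfrac12(\|v'\|^2-\alpha^2)b.$$
Both matrices on the left belong to $\mathcal Q$. Lemma 1(ii) implies $a=O(\delta^6)$.

Since $V^Tv'\perp b$, both terms of $a$ are $O(\delta^6)$. The auxiliary rows of $V$ are mutually orthogonal and have norm at least $\delta^3$. So the auxiliary part of $v'$ is $O(\delta^3)$, and $\|v'\|=1+O(\delta^6)$. Hence there is a unit vector $v$, supported on the main rows, with
$$g=e\,b'^T+v\,b^T+O(\delta^3).$$
Here $e$ is the coordinate vector of the row $\alpha b'^T$.

The rows $b^TF(z)$ and $b'^TF(z)$ are orthonormal for every $z$. Multiplying $g(z)^*\tilde f(z)=0$ on the left by $b^TF(z)$ therefore gives
$$v^T\tilde f=O(\delta^3).\tag{7}$$

**That direction is close to $\mathcal U$.** Put $y=Y^Tv$ and $\Delta=(I-vv^T)(\tilde f-Y)$. By (7),
$$\tilde f=(I-vv^T)Y+\Delta+O(\delta^3),\qquad\Phi(L)\ge\|y\|^2+\|\Delta\|^2-O(\delta^3).\tag{8}$$
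Since $\|y\|^2\ge\delta$, it follows that $\Delta=O(\delta)$ and $\|y\|^2=\delta+O(\delta^2)$.

Write $v=v_0+v_1$, where $v_0$ is the component in the eigenspace of $YY^T$ for the eigenvalue $\delta$. Let $y_1=Y^Tv_1$. Then $\|y_1\|^2\ge2\delta\|v_1\|^2$, so
$$\|y\|^2-\delta=\|y_1\|^2-\delta\|v_1\|^2\ge\tfrac12\|y_1\|^2.$$
Thus $y_1=O(\delta)$ and $\|v_1\|^2=O(\delta)$. Consequently $y$ equals $\sqrt\delta\,u$, placed at tap $0$, plus $O(\delta)$, for some unit vector $u\in\mathcal U$.

**The last tap must compensate.** Since $v^T\Delta=0$, equation (8) gives
$$\tilde f^T\tilde f=Y^TY-yy^T+Y^T\Delta+\Delta^TY+O(\delta^2).$$
Sum the diagonal blocks over the taps. Both $\tilde f^T\tilde f$ and $Y^TY$ contribute $\Gamma$. Every block of $Y$ except $D$ is $O(\sqrt\delta)$. Writing $C$ for the block of $\Delta$ in row block $\tau$ and tap $\tau$, we obtain
$$\sqrt{s_i}\,C_{ij}+\sqrt{s_j}\,C_{ji}=\delta u_iu_j+O(\delta^{3/2}).$$
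By Cauchy–Schwarz,
$$C_{ij}^2+C_{ji}^2\ge\frac{\delta^2u_i^2u_j^2}{s_i+s_j}-O(\delta^{5/2}).$$
Summing over $i,j$ gives $\|\Delta\|^2\ge\delta^2q^*-O(\delta^{5/2})$. Together with (8), this proves (6).

### C.5 Completing the reduction

Choose $\delta=2^{-\operatorname{poly}(\ell)}$ so that the error in (6) is at most $\delta^2\gamma/4$. By (5) and Lemma 2, a computable rational threshold separates the yes and no values of $\operatorname{val}(G)$, with margin at least $\delta^2\gamma/8$ on each side.

The entries of $G$ involve square roots of rational numbers and of rational positive definite matrices. They can be computed to any polynomial number of bits in polynomial time. Since $\operatorname{val}$ is $\sqrt{c_{in}}$-Lipschitz, sufficiently accurate rounding preserves the separation. ∎

## D Proof of Theorem 3

In this appendix, $O(\cdot)$ hides constants that depend only on $hw$. We use two published results.

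**Max-Cut** (Berman & Karpinski, 1999). For a graph on $n$ vertices, let $u^*$ be the least number of edges left uncut by a bipartition. There is $\gamma>0$ such that, given a graph of maximum degree three and an integer $u$, it is NP-hard to distinguish $u^*\le u$ from $u^*\ge u+\gamma n$.

**Property (T) of $SL_4(\mathbb Z)$** (Bekka et al., 2008). There is a constant $\kappa_0$ with the following property. In every orthogonal representation $\pi$ of $SL_4(\mathbb Z)$, every vector $X$ is within $\kappa_0\max_s\|\pi(s)X-X\|$ of an invariant vector. The maximum is over the 12 elementary matrices $s=I+e_ie_j^T$ with $i\ne j$.

### D.1 Forcing a matrix to be diagonal

**Lemma 3.** *Given $n$, one can construct in polynomial time an even integer $d$ and signed permutation matrices $W_1,\dots,W_{13}$ on $\mathbb R^n\otimes\mathbb R^d$ with two properties. They commute with every matrix in $\mathcal D=\{\operatorname{diag}(x)\otimes I_d:x\in\mathbb R^n\}$. Every real matrix $X$ is within Frobenius distance $O(\max_j\|[X,W_j]\|)$ of $\mathcal D$.*

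*Proof.* Choose an odd prime $p>n$ with $p=O(n)$. The space $\mathbb F_p^4$ has $d=p^3+p^2+p+1$ lines through the origin, and $d$ is even. The group $SL_4(\mathbb Z)$ acts 2-transitively on these lines. Let $W_1,\dots,W_{12}$ be $I_n$ tensored with the permutations induced by the elementary matrices.

Apply property (T) to the conjugation action. It gives a matrix $\bar X$ that commutes with these twelve matrices and satisfies $\|X-\bar X\|\le\kappa_0\max_{j\le12}\|[X,W_j]\|$. By 2-transitivity, each $d\times d$ block $(v,v')$ of $\bar X$ has a constant value $\alpha_{vv'}$ on its diagonal and a constant value $\beta_{vv'}$ elsewhere.

Let $d'$ be the power of two in $(d/2,d]$, so that $d'>n$. Take $n$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $d'$. Pad them with ones to get vectors $\sigma_v\in\{\pm1\}^d$. Let $W_{13}$ be diagonal with entries $\sigma_v(a)$.

For $v\ne v'$, we have $\sigma_v(a)\ne\sigma_{v'}(a)$ for $d'/2\ge d/4$ indices $a$. For all $v,v'$, we have $\sigma_v(a)\ne\sigma_{v'}(a')$ for at least $d'^2/2-d'\ge d^2/16$ pairs with $a\ne a'$. Hence
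$$\|[\bar X,W_{13}]\|^2\ge d\sum_{v\ne v'}\alpha_{vv'}^2+\frac{d^2}4\sum_{v,v'}\beta_{vv'}^2.$$
The right side is at least one quarter of the squared distance from $\bar X$ to $\mathcal D$. Finally, $\|[\bar X,W_{13}]\|\le\|[X,W_{13}]\|+2\|X-\bar X\|$. ∎

### D.2 A hard problem about projectors

Given the graph, let $c=16nd$, and divide $\mathbb R^c$ into 16 copies of $\mathbb R^n\otimes\mathbb R^d$. Put $W_{14}=I$. Let $\hat A$ be the adjacency matrix tensored with $I_d$.

For a rational constant $\mu\in(0,1]$, let $E$ be the symmetric matrix with blocks
$$E_{15,j}=I,\qquad E_{j,16}=W_j\quad(j\le14),\qquad E_{15,16}=\mu\hat A,$$
together with their transposes. All other blocks are zero, and $\|E\|_2\le17$.

Let $\Omega$ be the block diagonal matrix whose $j$-th block rotates consecutive pairs of coordinates of $\mathbb R^d$ by the argument of $(j+\mathrm i)/(j-\mathrm i)$. This matrix is rational and orthogonal. It has 32 distinct eigenvalues, which do not depend on the graph. Different blocks have disjoint spectra, so every matrix commuting with $\Omega$ is block diagonal.

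For a projector $P$, write $P'=I-P$ and $Z(P)=PEP+P'EP'$. Define
$$\mathrm{OPT}=\min\{\|Z(P)\|^2:\ P\text{ is a projector commuting with }\Omega\}.$$

**Lemma 4.** *For suitable constants $\mu,\gamma'>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\theta$ from $\mathrm{OPT}\ge\theta+\gamma'c$, where $\theta=4\mu^2du$.*

*Proof.* Let $R=2P-I$, with diagonal blocks $R_j$. Since $Z(P)=\frac12R(RE+ER)$,
$$\|Z(P)\|^2=H^2+\frac{\mu^2}2\|R_{15}\hat A+\hat AR_{16}\|^2,$$
where $H\ge0$ is defined by
$$H^2=\frac12\sum_{j\le14}\big(\|R_{15}+R_j\|^2+\|R_jW_j+W_jR_{16}\|^2\big).$$

For a cut $x\in\{\pm1\}^n$, take $R_{15}=R_{16}=\operatorname{diag}(x)\otimes I_d$ and $R_j=-R_{15}$ for $j\le14$. This choice commutes with $\Omega$ and has $H=0$. The other term is $4\mu^2d$ times the number of uncut edges. So $\mathrm{OPT}\le4\mu^2du^*$.

For a general $P$, the triangle inequality gives $\|R_{15}W_j-W_jR_{16}\|=O(H)$ for all $j\le14$. The case $j=14$ gives $\|R_{15}-R_{16}\|=O(H)$, and hence $\|[R_{15},W_j]\|=O(H)$. By Lemma 3, $R_{15}$ is within $O(H)$ of some $X\in\mathcal D$.

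Replacing the diagonal entries of $X$ by their signs gives a nearest orthogonal matrix to $X$. Since $R_{15}$ is orthogonal, this moves $X$ by $O(H)$. Thus $R_{15}$ and $R_{16}$ are both within $O(H)$ of $\operatorname{diag}(x)\otimes I_d$ for some cut $x$.

Put $r=\sqrt{4du^*}$. For an absolute constant $\kappa_1$,
$$\|Z(P)\|^2\ge H^2+\mu^2\max(r-\kappa_1H,0)^2\ge H^2+\mu^2r^2-2\mu^2\kappa_1rH\ge\mu^2r^2(1-\kappa_1^2\mu^2).$$
Choose $\mu$ with $3\kappa_1^2\mu^2\le\gamma$, and use $u^*\le3n/2$. A no instance then has $\mathrm{OPT}\ge4\mu^2d(u+\gamma n/2)$. The lemma follows with $\gamma'=\mu^2\gamma/8$. ∎

We record one property of $\Omega$. Let $\Pi_\lambda$ be its complex spectral projections. The map $\mathcal L(X)=X-\Omega^TX\Omega$ multiplies $\Pi_\lambda X\Pi_{\lambda'}$ by $1-\bar\lambda\lambda'$. Its kernel is the commutant of $\Omega$, and the orthogonal projection onto this kernel is $X\mapsto\sum_\lambda\Pi_\lambda X\Pi_\lambda$.

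Because the 32 eigenvalues are fixed, the pseudoinverse $\mathcal L^+$ is bounded by an absolute constant in both the Frobenius and the spectral norm. Both $\mathcal L^+$ and the projection preserve real matrices and commute with transposition.

### D.3 The target filter

Take $c_{in}=kc$ for a fixed integer $k\ge hw/(hw-\rho)$, and let $c_{out}=\lfloor\rho\,c_{in}\rfloor$. Then
$$c_{in}-c\le c_{out}-c\le hw\,(c_{in}-c).$$
So there is a patch filter $V$ with $c_{in}-c$ inputs and $c_{out}-c$ outputs.

Write $L=[f\ \ g]$, where $f$ contains the first $c$ input channels. Call the first $c$ rows *upper* and the others *lower*. Let $J=\left[\begin{smallmatrix}I_c\\0\end{smallmatrix}\right]$ and $\hat V=\left[\begin{smallmatrix}0\\V\end{smallmatrix}\right]$. For a small rational $\varepsilon>0$, put $Y=J(I+\varepsilon E)$.

The target $G$ has $\hat V$ as its $g$ part. Its $f$ part has $Y$ at tap $0$, $Y\Omega^T$ at tap $\tau$, and zeros elsewhere. Note that $\|G\|^2=O(c_{in})$.

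For any filter, put $A=f_0$ and $B=f_\tau\Omega$. Expanding the squares gives
$$\|L-G\|^2=\|Y\|^2+\Phi(L)-2\langle A,B\rangle,\tag{9}$$
where
$$\Phi(L)=\|A+B-Y\|^2+\sum_{t\ne0,\tau}\|f_t\|^2+\|g-\hat V\|^2.$$
By (3), $\langle A,B\rangle=0$ if $L$ is orthogonal, and $|\langle A,B\rangle|\le\varepsilon^3c$ if $L$ is $\varepsilon^3$-orthogonal.

### D.4 Upper bound

**Lemma 5.** *Some orthogonal filter has $\Phi(L)\le\varepsilon^2\,\mathrm{OPT}+O(\varepsilon^3c)$.*

*Proof.* Let $P$ attain $\mathrm{OPT}$. For skew-symmetric matrices $S_1,S_2$, take $g=\hat V$ and
$$f_0=Je^{\varepsilon S_1}Pe^{\varepsilon S_2},\qquad f_\tau=Je^{\varepsilon S_1}P'\Omega^Te^{\varepsilon S_2}.$$
Set the other taps of $f$ to zero. Since $P$ commutes with $\Omega$, we have $f_0^Tf_\tau=0$ and $f_0^Tf_0+f_\tau^Tf_\tau=I$. The filters $f$ and $g$ use disjoint rows, so $L$ is orthogonal.

The matrix $[P,E]$ is skew-symmetric and has zero diagonal blocks. It therefore lies in the range of $\mathcal L$. Choose $S_2=2\mathcal L^+([P,E])$, and put $M=PS_2+P'\Omega^TS_2\Omega$. The symmetric part of $M$ is
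$$\tfrac12[P,\mathcal L(S_2)]=[P,[P,E]]=E-Z(P).$$
Let $S_1$ be the negative of the skew-symmetric part of $M$. Both $S_1$ and $S_2$ have spectral norm $O(1)$. In spectral norm,
$$A+B=J\big(I+\varepsilon(S_1+M)\big)+O(\varepsilon^2)=Y-\varepsilon JZ(P)+O(\varepsilon^2).$$
The error has rank at most $c$, and $\|Z(P)\|=O(\sqrt c)$. The claim follows. ∎

### D.5 Lower bound

**Lemma 6.** *Every $\varepsilon^3$-orthogonal filter has $\Phi(L)\ge\varepsilon^2\,\mathrm{OPT}-O(\varepsilon^3c)$.*

*Proof.* Since $\mathrm{OPT}\le\|E\|^2=O(c)$, we may assume $\Phi(L)=O(\delta^2)$, where $\delta=\varepsilon\sqrt c$. Write $X\approx X'$ when $\|X-X'\|=O(\delta)$. For symbols, use the root mean square of the Frobenius norm over $z$. This equals the Frobenius norm of the coefficients. All taps and symbols below have spectral norm $O(1)$.

The bound on $\Phi$ gives $A+B\approx J$, $g\approx\hat V$, and $f_t\approx0$ for $t\ne0,\tau$.

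**Step 1: the lower rows of $f$ are small.** The matrix $g(z)^*f(z)$ has $c$ columns and spectral norm at most $\varepsilon^3$. Hence $V(z)^*f_{low}(z)\approx0$. Since $B_{low}\approx-A_{low}$, this gives
$$\psi(z)\,(I-z^\tau\Omega^T)\approx0,\qquad\text{where }\psi(z)=\sum_tz^{-t}\,V_t^TA_{low}.$$
The exponents of $\psi$ lie in $-\mathcal B$ and those of $z^\tau\psi$ lie in $\mathcal B$. These sets meet only at $0$. So the product has coefficient $V_t^TA_{low}$ at $-t$ for each $t\ne0$, and coefficient $-V_0^TA_{low}\Omega^T$ at $\tau$. It follows that $V^TA_{low}\approx0$. By (4), $A_{low}\approx0$.

**Step 2: $A$ is close to a feasible projector.** Put $X=A^TA$. By (3),
$$A^TB\approx0,\qquad X+\Omega B^TB\Omega^T\approx I.$$
Also $X+B^TB\approx(A+B)^T(A+B)\approx I$. Comparing the last two relations gives $\mathcal L(X)\approx0$. Thus $X\approx\bar X$, where $\bar X$ is the projection of $X$ onto the commutant of $\Omega$. This matrix is symmetric and has spectral norm $O(1)$.

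Next, $A^TJ\approx A^T(A+B)\approx X$. With Step 1, this gives $A\approx JX$. Hence $X=A^TA\approx X^2$, and so $\bar X^2\approx\bar X$.

Let $P$ be the spectral projector of $\bar X$ for the eigenvalues at least $1/2$. It commutes with $\Omega$. Rounding a real number $x$ to the nearer of $0$ and $1$ moves it by at most $2|x^2-x|$, so $P\approx\bar X$. We conclude that
$$A=JP+\Delta_A,\qquad B=JP'+\Delta_B,\qquad\|\Delta_A\|,\|\Delta_B\|=O(\delta).$$

**Step 3: the perturbation cannot cancel $Z(P)$.** Let $K_A=J^T\Delta_A$ and $K_B=J^T\Delta_B$. Substitute the expressions for $A$ and $B$ into (3), restricted to the channels of $f$. The quadratic terms in $\Delta_A$, $\Delta_B$ and the other taps have nuclear norm $O(\delta^2)$. The error in (3) has nuclear norm at most $\varepsilon^3c\le\delta^2$. Therefore
$$\big\|PK_A+K_A^TP+\Omega(P'K_B+K_B^TP')\Omega^T\big\|_*=O(\delta^2),\tag{10}$$
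$$\big\|PK_B+K_A^TP'\big\|_*=O(\delta^2).\tag{11}$$

Put $Z_1=PEP$ and $Z_2=P'EP'$. Both are symmetric with spectral norm $O(1)$. We take inner products with them, using $PP'=0$ and $P\Omega=\Omega P$.

- Pairing the matrix in (10) with $Z_1$ gives $2\langle Z_1,K_A\rangle$. Pairing it with $\Omega Z_2\Omega^T$ gives $2\langle Z_2,K_B\rangle$.
- Pairing the matrix in (11) with $Z_1$ gives $\langle Z_1,K_B\rangle$. Pairing it with $Z_2$ gives $\langle Z_2,K_A\rangle$.

All four quantities are thus $O(\delta^2)$. For $Z=Z(P)=Z_1+Z_2$, we get $\langle Z,K_A+K_B\rangle=O(\delta^2)$. Since $\langle Z,E\rangle=\|Z\|^2$,
$$\Phi(L)\ge\|\varepsilon E-K_A-K_B\|^2\ge2\varepsilon\langle Z,\varepsilon E-K_A-K_B\rangle-\varepsilon^2\|Z\|^2=\varepsilon^2\|Z\|^2-O(\varepsilon\delta^2).$$
Finally, $\|Z\|^2\ge\mathrm{OPT}$ and $\varepsilon\delta^2=\varepsilon^3c$. ∎

### D.6 Completing the reduction

Let the rational constant $\kappa_2$ cover the errors in Lemmas 5 and 6, together with the last term of (9). Set
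$$t=\|Y\|^2+\varepsilon^2\theta+\kappa_2\varepsilon^3c.$$
On a yes instance of Lemma 4, some orthogonal filter has $\|L-G\|^2\le t$. On a no instance, every $\varepsilon^3$-orthogonal filter has
$$\|L-G\|^2\ge t+\varepsilon^2\gamma'c-2\kappa_2\varepsilon^3c.$$
Fix $\varepsilon\le\min\{1,\gamma'/(4\kappa_2)\}$. The theorem follows with $\eta=\min\{\varepsilon^3,\ \varepsilon^2\gamma'/(2k)\}$. ∎

## E Proof of Theorem 4

**Part (a).** Up to an additive constant, both objectives have the form
$$\mathcal F(L)=\varphi(L^TL)-2\langle G,L\rangle$$
with $\varphi$ convex. In the constrained problem, $\varphi$ is zero on $\mathcal Q$ and $+\infty$ elsewhere. In the penalized problem, $\varphi(Q)$ is $\operatorname{tr}Q$ plus $\lambda$ times the average of $\|F(z)^*QF(z)-I\|^2$.

Suppose $\mathcal F(L')<\mathcal F(L)<\infty$. For $0<\theta<1$, let
$$X_\theta=(1-\theta)L+\theta L',\qquad Q_\theta=(1-\theta)L^TL+\theta L'^TL'.$$
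Then $Q_\theta=X_\theta^TX_\theta+\sum_is_is_i^T$, where the $s_i^T$ are the rows of $\sqrt{\theta(1-\theta)}\,(L'-L)$.

Starting from $X=X_\theta$, process the vectors $s_i$ one at a time. Since $X$ has more rows than columns, there is a unit vector $v$ with $v^TX=0$. Choose its sign so that $\langle G,vs_i^T\rangle\ge0$, and replace $X$ by $X+vs_i^T$. This adds exactly $s_is_i^T$ to $X^TX$ and does not decrease $\langle G,X\rangle$.

The final matrix $L_\theta$ has Gram matrix $Q_\theta$, and it tends to $L$ as $\theta\to0$. By convexity,
$$\mathcal F(L_\theta)\le(1-\theta)\mathcal F(L)+\theta\mathcal F(L')<\mathcal F(L).$$
So $L$ is not a local minimizer.

**Part (b).** Let $V$ be a patch filter of the given shape that uses the pairs $(1,0)$ and $(2,\tau)$. Put $G_0=V\Psi$. By Lemma 1(i), every orthogonal filter satisfies
$$2c_{in}-2\langle G_0,L\rangle=\|(L-V)\Psi^{1/2}\|^2.$$
The maximizers of $\langle G_0,L\rangle$ are therefore the orthogonal filters of the form $L=V+vb^T$. For a filter of this form,
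$$L^TL-V^TV=ab^T+ba^T,\qquad a=V^Tv+\tfrac12\|v\|^2b.$$
By Lemma 1(ii), it is orthogonal exactly when $a=0$.

The map $V^T$ is injective, and $b=V^T\xi$ for some $\xi\ne0$. So $a=0$ means $v=-\frac12\|v\|^2\xi$. The solutions are $v=0$ and $v=-2\xi/\|\xi\|^2$. Thus $G_0$ has exactly two nearest orthogonal filters, $V$ and some $V'\ne V$.

Let $r=\|V'-V\|/2$, and let $\mathcal N$ be the compact set of orthogonal filters within distance $r$ of $V$. On $\mathcal N$, the filter $V$ is the unique maximizer of $\langle G_0,\cdot\rangle$. By compactness, for every $G$ in some neighborhood of $G_0$, the maximizers of $\langle G,\cdot\rangle$ on $\mathcal N$ are at distance less than $r$ from $V$. They are therefore local maximizers among all orthogonal filters.

Take $G=G_0+\varepsilon(V'-V)$ in this neighborhood, with $\varepsilon>0$. For every $L\in\mathcal N$,
$$\langle G,V'-L\rangle\ge\varepsilon\langle V'-V,\,V'-L\rangle\ge2\varepsilon r^2>0.$$
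So these local maximizers are not global. The inequality is uniform on $\mathcal N$, and therefore remains strict for all targets near $G$. Since maximizing $\langle G,L\rangle$ over orthogonal filters is the same as minimizing $\|L-G\|^2$, part (b) follows. ∎
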